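# Which Finite Context and Kernel Properties Can a Learner Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa and Yoshinaka distinguished strong, weak, and very weak variants of the finite context and kernel properties of context-free grammars. We ask for which of these six properties there is a learner that, from positive data and membership queries, converges to a grammar *with the property* whenever the target language has one. We give such a learner for the strong finite context property, with polynomial update time for fixed parameters. We show that there is none, however slow, for the weak finite context property or the strong finite kernel property. Having an equivalent grammar with either of these two properties is $\Sigma^0_3$-complete. For the other four, this condition is $\Sigma^0_2$ and a learner exists.

**Keywords:** grammatical inference, distributional learning, finite context property, finite kernel property, proper learning, arithmetical hierarchy

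## 1 Introduction

A distributional learner for context-free languages describes each nonterminal by finitely many contexts (the *dual* approach) or by finitely many strings (the *primal* approach). Clark [4] assumed that a finite set of contexts picks out exactly the strings that the nonterminal derives. Yoshinaka [18], followed by Leiß [14], required only that it pick out their closure. These assumptions are now called the *strong* and *weak finite context property* (FCP). Their primal counterparts are the strong and weak *finite kernel property* (FKP).

Kanazawa and Yoshinaka [11] observed that neither assumption matches what the dual algorithm does. They removed the mismatch by changing the property: their *very weak* FCP holds of every grammar the algorithm converges to, and it determines the targets on which the algorithm succeeds. Later work has continued in this direction, towards larger classes [12,13]. Something is lost, however. In a grammar with only the very weak FCP, the contexts attached to a nonterminal need not determine the distribution of the strings it derives.

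Could the mismatch be removed by changing the algorithm instead? Call a learner *proper* for a property if it converges to a correct grammar with that property whenever one exists. Call it *sharp* if it succeeds on just those targets that have such a grammar. We show that the existence of a proper learner and the existence of a sharp learner have the same answer:

| | strong | weak | very weak |
|---|---|---|---|
| FCP | **yes** | **no** | yes |
| FKP | **no** | yes | yes |

The three plain entries are essentially contained in [11], and the bold ones are new. The first row is not monotone. Clark's original property can be guaranteed by adding a pruning step to the dual algorithm. The weak FCP lies between two attainable properties, but no algorithm attains it. This remains true if the learner is handed a grammar for the target, may use any number of contexts, and is allowed to change its hypothesis forever. In this sense, passing to the very weak FCP was unavoidable: every learner for the weak FCP languages must sometimes settle on a grammar without the weak FCP.

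The proofs also strengthen the separations in [11]. The language classes in the two negative entries are $\Sigma^0_3$-complete, while their neighbors are $\Sigma^0_2$. The growth in grammar size needed to obtain either property is not bounded by any function computable from $\emptyset''$. Finally, [11] exhibits a language that forces the closure of some nonterminal to be non-context-free. We exhibit one that forces it not to be recursively enumerable.

The question does not appear to have been raised for these properties. Kanazawa and Kappé [10] ask a related one about the hypotheses of a query learner for congruential grammars. Clark's *strong learning* [5] asks for convergence to a grammar with a prescribed structure, whereas we accept any grammar that has the property.

## 2 Preliminaries

We use the notation of [11]. A context-free grammar (CFG) $G=(N,\Sigma,P,I)$ has a set $I$ of initial nonterminals. The set of terminal strings derived from $A$ is $L(G,A)$. The set of pairs $(u,v)$ of terminal strings such that $uAv$ is derived from an initial nonterminal is $C(G,A)$. The grammar is *reduced* if these sets are nonempty for all $A$. Its *rank* is the largest number of occurrences of nonterminals on the right-hand side of a production.

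Relative to a language $L$, a context $(u,v)$ *accepts* $x$ if $uxv\in L$, and *rejects* $x$ otherwise. It accepts a set if it accepts all its elements. We write $K^\triangleright$ for the set of contexts accepting $K$, and $C^\triangleleft$ for the set of strings accepted by all contexts in $C$. The sets $C^\triangleleft$ are called *closed*. The least closed set containing $K$ is its *closure* $K^{\triangleright\triangleleft}$.

A family $(X_A)_{A\in N}$ is a *pre-fixed point* of $G$ if $X_{A_0}\supseteq w_0X_{A_1}w_1\cdots X_{A_n}w_n$ for every production $A_0\to w_0A_1w_1\cdots A_nw_n$. This implies $L(G,A)\subseteq X_A$. It is a *sound pre-fixed point* (SPP) if also $\bigcup_{A\in I}X_A=L(G)$. In that case every context in $C(G,A)$ accepts $X_A$.

With the operators taken relative to $L(G)$, the grammar has the *strong*, *weak*, or *very weak $k$-FCP* if there are sets $C_A$ of at most $k$ contexts each such that the sets $X_A=C_A^\triangleleft$ satisfy, respectively,

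- $X_A=L(G,A)$ for all $A$;
- $X_A=L(G,A)^{\triangleright\triangleleft}$ for all $A$;
- $(X_A)_{A\in N}$ is an SPP.

The three variants of the *$k$-FKP* are defined in the same way with $X_A=K_A^{\triangleright\triangleleft}$, where $K_A$ is a set of at most $k$ strings. Omitting $k$ means "for some $k$". Each variant implies the next, since $(L(G,A)^{\triangleright\triangleleft})_{A\in N}$ is always an SPP [11, Proposition 1]. All six properties survive the deletion of useless nonterminals.

We freely use the effective closure properties of context-free languages and the decidability of membership, emptiness, and finiteness [9].

For recursion theory, see [17]. We write $W_e$ for the $e$th recursively enumerable (r.e.) set and $O'$ for the Turing jump of $O$. The set $\mathrm{INF}=\{e\mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete, so it has the degree of $\emptyset''$. The set $\mathrm{COF}=\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete, so it is not computable from $\emptyset''$. The *limit lemma* says that a total function is computable from $O'$ if and only if it is the pointwise limit of an $O$-computable sequence of functions.

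## 3 Proper and Sharp Learners

A *learner* is an algorithm that reads an enumeration $t_1,t_2,\dots$ of a nonempty target language $L_*\subseteq\Sigma^*$. After each $t_i$, it makes finitely many membership queries and outputs a CFG. It *converges* to $G$ if all but finitely many outputs equal $G$. Let $\mathcal P$ be a property of CFGs. A learner is

- *proper* for $\mathcal P$ if, on every enumeration of every $L_*$ that has a CFG with $\mathcal P$, it converges to a CFG for $L_*$ with $\mathcal P$;
- *sharp* for $\mathcal P$ if, on every enumeration of every $L_*$, it converges to a CFG for $L_*$ just in case $L_*$ has a CFG with $\mathcal P$.

Sharpness is a relative of Blum and Blum's reliable identification [3]. Write $\operatorname{Ind}(\mathcal P)$ for the set of CFGs that are equivalent to some CFG with $\mathcal P$. The following is a form of Gold's identification by enumeration [6].

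**Proposition 1.** *Suppose that $\mathcal G$ is a $\Sigma^0_2$ set of CFGs with $\mathcal P$, and that every CFG with $\mathcal P$ is equivalent to one in $\mathcal G$. Then $\operatorname{Ind}(\mathcal P)$ is $\Sigma^0_2$, and some learner is both proper and sharp for $\mathcal P$.*

*Proof.* The first claim holds because equivalence of CFGs is $\Pi^0_1$.

For the second, write $G\in\mathcal G$ as $\exists z\forall y\,R(G,z,y)$ with $R$ decidable, and list all pairs $(G,z)$. The learner keeps a current pair and outputs its grammar. At stage $i$, it checks that $R(G,z,y)$ holds for $y\le i$ and that $L(G)$ agrees with $L_*$ on strings of length at most $i$. If a check fails, it moves to the next pair.

A pair is kept forever exactly when $\forall y\,R(G,z,y)$ and $L(G)=L_*$. If such a pair exists, the learner stops at the first one. Otherwise it outputs every CFG infinitely often and does not converge. $\square$

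**Proposition 2.** (i) *The hypothesis of Proposition 1 holds for the strong FCP, the very weak FCP, the weak FKP, and the very weak FKP.*

(ii) *If $\mathcal P$ is the weak FCP or the strong FKP, with or without a fixed $k$, then the set of CFGs with $\mathcal P$ and the set $\operatorname{Ind}(\mathcal P)$ are $\Sigma^0_3$.*

*Proof.* (i). Membership in $L(G,A)$ is decidable, and so is membership in $C^\triangleleft$ for finite $C$. Hence it is a $\Pi^0_1$ condition that given sets $C_A$ witness the strong FCP or the very weak FCP.

For the kernel properties, let $\mathcal G$ consist of the CFGs that have finite sets $K_A\subseteq L(G,A)$ such that every context accepting $K_A$ accepts $L(G,A)$. This is a $\Sigma^0_2$ set of grammars with the weak FKP. If sets $K_A$ witness the very weak FKP of a grammar, then adding the productions $A\to w$ for $w\in K_A$ gives an equivalent grammar in $\mathcal G$ [11, proof of Proposition 10].

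(ii). The relation $(u,v)\in L(G,A)^\triangleright$ is $\Pi^0_1$. The equation $C^\triangleleft=L(G,A)^{\triangleright\triangleleft}$ says that $C\subseteq L(G,A)^\triangleright$ and that every context in $L(G,A)^\triangleright$ accepts $C^\triangleleft$. It is therefore $\Pi^0_2$ for finite $C$. Likewise, $x\in K^{\triangleright\triangleleft}$ is $\Pi^0_1$ for finite $K$, so $K^{\triangleright\triangleleft}=L(G,A)$ is $\Pi^0_2$. Quantifying over the finite sets, and over an equivalent grammar, gives $\Sigma^0_3$ conditions. $\square$

## 4 The Strong Finite Context Property

For the strong FCP, enumeration can be replaced by an efficient algorithm. In this section the operators are relative to $L_*$.

For a set $D$ of strings, let $\operatorname{Sub}(D)$ be the set of its substrings, and let $\operatorname{Con}(D)=\{(u,v)\mid uwv\in D\text{ for some }w\}$. Let $\operatorname{Sub}^{\le r+1}(D)$ be the set of tuples $(w_0,\dots,w_n)$ with $n\le r$ whose components occur in this order, without overlap, in some string of $D$. As in [11], a production $C_0\to w_0C_1w_1\cdots C_nw_n$ over sets of contexts is *valid on $E$* if
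$$C_0^\triangleleft\supseteq w_0(E\cap C_1^\triangleleft)w_1\cdots(E\cap C_n^\triangleleft)w_n .$$
Validity prevents a nonterminal from deriving too much. Algorithm 1 is the dual learner of [11] with a further test, which discards nonterminals that derive too little. We put $C_\varepsilon=\{(\varepsilon,\varepsilon)\}$.

---

**Algorithm 1:** Dual learner with pruning.

**Parameters:** Positive integers $r,k$.

**Procedure** $\operatorname{Build}(J,H,E)$:

1. Take as nonterminals all $C\subseteq J$ with $1\le|C|\le k$.
2. Take all productions $C_0\to w_0C_1w_1\cdots C_nw_n$ with $(w_0,\dots,w_n)\in H$ that are valid on $E$.
3. While some nonterminal $C$ fails to derive some string of $E\cap C^\triangleleft$, delete $C$ and all productions in which it occurs.
4. Return the remaining grammar, with $C_\varepsilon$ as its only initial nonterminal if $C_\varepsilon$ is present.

**Main loop:** Start with $J=H=\emptyset$. For $i=1,2,\dots$:

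1. Let $D_i:=\{t_1,\dots,t_i\}$, $E_i:=\operatorname{Sub}(D_i)$, and $G_i:=\operatorname{Build}(J,H,E_i)$.
2. If $C_\varepsilon$ is absent from $G_i$, *refresh*: let $J:=\operatorname{Con}(D_i)$, $H:=\operatorname{Sub}^{\le r+1}(D_i)$, and $G_i:=\operatorname{Build}(J,H,E_i)$.
3. Output $G_i$.

---

For fixed $r$ and $k$, there are polynomially many nonterminals and candidate productions, and each validity test takes polynomially many queries. Each round of pruning parses the strings of $E$ and, unless it is the last, removes a nonterminal. So stage $i$ takes time polynomial in the size of $t_1,\dots,t_i$.

The call to Build within a refresh creates $C\to w$ for every $w\in E_i\cap C^\triangleleft$, so it deletes nothing. Hence every output contains $C_\varepsilon$.

**Theorem 3.** *If Algorithm 1 converges to $G$, then $L(G)=L_*$, and $G$ has rank at most $r$ and the strong $k$-FCP. In fact, $L(G,C)=C^\triangleleft$ for every nonterminal $C$.*

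*Proof.* The sets $E_i$ increase to $\operatorname{Sub}(L_*)$, which contains $C^\triangleleft$ for every nonempty $C$. The productions of $G$ are valid on $E_i$ for all large $i$. So $(C^\triangleleft)_C$ is a pre-fixed point, and $L(G,C)\subseteq C^\triangleleft$. Pruning ensures $E_i\cap C^\triangleleft\subseteq L(G,C)$ for all large $i$, which gives the reverse inclusion. In particular, $L(G)=C_\varepsilon^\triangleleft=L_*$. $\square$

**Theorem 4.** *If $L_*$ has a CFG of rank at most $r$ with the strong $k$-FCP, then Algorithm 1 converges.*

*Proof.* Let $G_*$ be such a grammar, with $L(G_*,A)=C_A^\triangleleft$. We may assume that it is reduced. By adding a new start symbol, we may assume that it has a single initial nonterminal $S$, with $C_S=C_\varepsilon$. We may also assume that each $C_A$ is nonempty: otherwise $L(G_*,A)=\Sigma^*$, and any one context from $C(G_*,A)$ will do.

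Every $C_A$ is contained in $\operatorname{Con}(L_*)$, and the tuple of terminal strings of every production belongs to $\operatorname{Sub}^{\le r+1}(L_*)$. Suppose that there are infinitely many refreshes. Then from some stage on, $J$ and $H$ contain all these contexts and tuples, and Build creates the image of every production of $G_*$ under $A\mapsto C_A$. As long as none of the $C_A$ has been deleted, each derives all of $C_A^\triangleleft$. So none of them can be the first to be deleted. Thus $C_\varepsilon$ survives and no further refresh occurs, a contradiction.

Hence $J$ and $H$ are eventually constant. From then on, the finite set of productions created by Build can only shrink, so it too is eventually constant. Pruning leaves the greatest set $M$ of nonterminals such that each $C\in M$ derives all of $E_i\cap C^\triangleleft$ using only nonterminals in $M$. Once the productions are constant, this set can only shrink as $i$ grows. So the output stabilizes. $\square$

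## 5 The Strong Finite Kernel Property

Both negative results come from languages in which every grammar with the desired property reveals the number
$$\mu(e)=\text{the least } n\ge1 \text{ such that } W_e \text{ contains all numbers}\ge n .$$
This number is defined exactly when $e\in\mathrm{COF}$. We begin with two lemmas that are also used in the next section.

**Lemma 5.** *For every r.e. set $Q\subseteq\mathbb N^k$, there are an alphabet $\Gamma\supseteq\{0,1\}$ and a set $T\subseteq(1^*0)^k\Gamma^*$ with context-free complement such that $(n_1,\dots,n_k)\in Q$ if and only if some string of $T$ begins with $1^{n_1}0\cdots1^{n_k}0$.*

*Proof.* Take a Turing machine that accepts exactly the strings $1^{n_1}0\cdots1^{n_k}0$ with $(n_1,\dots,n_k)\in Q$. In the standard encoding, an accepting computation begins with the initial state $q_0$ followed by the input, and the strings that do not encode accepting computations form a context-free language [7; 9, Section 8.6]. Let $T$ consist of those $x$ for which $q_0x$ encodes an accepting computation. $\square$

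We call a string of $T$ that begins with $1^{n_1}0\cdots1^{n_k}0$ a *certificate* for $(n_1,\dots,n_k)$. A string of $\Gamma^*$ fails to be one just in case it lies outside $T$ or, for some $i\le k$, its $i$th block of 1s has length other than $n_i$. A pushdown automaton can guess which failure occurs and verify it, provided each $n_i$ is either fixed or written in unary elsewhere in its input. All the other terminal symbols introduced below are taken to lie outside $\Gamma$.

We use Ogden's lemma [15] in the following form. From a CFG $G$ one can compute a constant $p$ such that every string of $L(G)$ with at least $p$ marked positions has a factorization $u_1u_2u_3u_4u_5$ where $u_2u_4$ contains a marked position and, for some nonterminal $D$,
$$(u_1,u_5)\in C(G,D),\qquad D\Rightarrow^*u_2Du_4,\qquad D\Rightarrow^*u_3 .$$

**Lemma 6.** *Let $G$ be a CFG with Ogden constant $p$. Suppose that every string of $L(G)$ containing both $\#$ and $@$ has the form $w@b^{|w|_a}$, where $w$ contains neither $b$ nor $@$. Suppose that $u\#a^p@b^p\in L(G)$, where $u$ contains no $a$. Then there are a nonterminal $D$, numbers $i,j\le p$ and $1\le q\le p$, and a suffix $v$ of $u\#a^i$ with $|v|_a=q$ such that*
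$$(u\#a^i,b^j)\in C(G,D),\qquad D\Rightarrow^*vDb^q,\qquad D\Rightarrow^*a^{p-i}@b^{p-j}.$$

*Proof.* Mark the $b$s and apply Ogden's lemma. The string $u_1u_2^2u_3u_4^2u_5\in L(G)$ contains $\#$ and $@$, so it has just one $@$ and equally many $a$s and $b$s. Thus $u_2u_4$ contains no $@$, and contains $a$ and $b$ the same number $q\ge1$ of times. All $a$s precede $@$ and all $b$s follow it. So $u_2$ ends within the block $a^p$, and $u_4=b^q$. Take $v=u_2$ and the context $(u_1u_2,u_4u_5)$. $\square$

Let $F_e=\{2^n\mid n\notin W_e\}$, and apply Lemma 5 to the r.e. set $\{(e,m)\mid m\notin F_e\}$. Put $\Lambda=\Gamma\cup\{a,\#\}$ and
$$\begin{aligned}
M(Y)&=\{\,w\,y\,b^{|w|_a}\mid w\in\Lambda^*,\ y\in Y\,\},\\
B_1&=\{\,w\,c^mb^j\mid w\in\Lambda^*,\ m\ge1,\ j\ge0,\ w\text{ has no prefix }x\#\text{ with }x\text{ a certificate for }(e,m)\,\},\\
B_2&=M(c^+).
\end{aligned}$$
From $e$ we can compute CFGs of rank at most 2 for $B_1$ and $B_2$, with disjoint sets of nonterminals. List all their nonterminals as $A_1,A_2,\dots$, where $A_1$ and $A_2$ are the respective start symbols.

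Using five new terminals, define *names* $\nu_i=[\tau^i]$ and *labels* $\lambda_i=\langle\tau^i\rangle$. Let $G^K_e$ consist of the two grammars and the following productions, where $S$ is the only initial nonterminal, $i$ ranges over the indices of the $A_i$, and $\sigma$ ranges over $\Gamma\cup\{\#\}$:
$$\begin{aligned}
S&\to D\mid\%D\mid A_1\mid\%A_2\mid\nu_0\mid\lambda_iA_i,\\
D&\to @\mid aDb\mid\sigma D,\\
A_i&\to\nu_i .
\end{aligned}$$
Let $L^K_e=L(G^K_e)$. The terminal alphabet does not depend on $e$. The strings of $L^K_e$ that contain $@$ are those in $M(\{@\})\cup\%M(\{@\})$.

**Lemma 7.** *Relative to $L^K_e$, we have $\{\nu_0\}^{\triangleright\triangleleft}=L^K_e$, $\{\nu_i\}^{\triangleright\triangleleft}=L(G^K_e,A_i)$, and*
$$\{@\}^{\triangleright\triangleleft}=M(\{@\}\cup\{c^m\mid m\in F_e\}).\tag{1}$$

*Proof.* An occurrence of $\nu_i$, for $i\ge1$, can only come from the production $A_i\to\nu_i$. So every context accepting $\nu_i$ belongs to $C(G^K_e,A_i)$ and accepts $L(G^K_e,A_i)$. One such context, $(\lambda_i,\varepsilon)$, accepts nothing else. The same argument applies to $\nu_0$ and $S$, with the context $(\varepsilon,\varepsilon)$.

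The contexts accepting $@$ are $(w,b^{|w|_a})$ and $(\%w,b^{|w|_a})$ for $w\in\Lambda^*$. If $m\in F_e$, then $(e,m)$ has no certificate, so $M(\{c^m\})\subseteq B_1\cap B_2$. Hence all these contexts accept the right-hand side of (1).

Conversely, let $x\in\{@\}^{\triangleright\triangleleft}$. Then $x$ and $\%x$ are in $L^K_e$. If $x$ contains $@$, then $x\in M(\{@\})$. Otherwise $x$ is derived from $A_2$. It then contains no $\%$, no label, and no $\nu_0$, so $x\in L^K_e$ implies that it is also derived from $A_1$. The two grammars share no nonterminal, so $x$ contains no name. Thus $x\in B_2$, say $x=wc^mb^{|w|_a}$. If $(e,m)$ had a certificate $x_0$, the context $(x_0\#,\varepsilon)$ would accept $@$ and reject $x$. So $m\in F_e$. $\square$

**Lemma 8.** *Let $G$ be a reduced CFG for $L^K_e$, and let $N_@$ be the set of its nonterminals that derive a string in $a^*@b^*$. If $(X_A)_A$ is an SPP of $G$ consisting of closed sets, then*
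$$F_e=\bigcap_{A\in N_@}\{\,m\ge1\mid X_A\cap a^*c^mb^*\ne\emptyset\,\}.\tag{2}$$

*Proof.* Let $m\in F_e$ and $a^s@b^t\in L(G,A)$. By (1), every context accepting $a^s@b^t$ accepts $a^sc^mb^t$. Since $X_A$ is closed and contains the first string, it contains the second.

Now let $m\ge1$ be outside $F_e$, and let $x$ be a certificate for $(e,m)$. Lemma 6, applied to $x\#a^p@b^p$, gives an $A\in N_@$ with $(x\#a^i,b^j)\in C(G,A)$. This context accepts $X_A$ and rejects every string in $a^*c^mb^*$. $\square$

**Theorem 9.** *There is a total computable function $\rho^K$ on CFGs such that, for every $e$:*

(i) *$G^K_e$ has rank at most 2 and the weak 1-FKP;*

(ii) *if $e\in\mathrm{COF}$, then $L^K_e$ has a CFG of rank at most 2 with the strong 1-FKP;*

(iii) *if $G$ is any CFG for $L^K_e$ with the strong FKP, then $e\in\mathrm{COF}$ and $\rho^K(G)=\mu(e)$.*

*Proof.* Part (i) follows from Lemma 7, since $@\in L(G^K_e,D)\subseteq\{@\}^{\triangleright\triangleleft}$.

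For (ii), add $D\to c^m$ for the finitely many $m\in F_e$. Since $M(\{c^m\})\subseteq B_1\cap B_2$, this changes neither the generated language nor the languages of the $A_i$. By (1), $D$ now derives exactly $\{@\}^{\triangleright\triangleleft}$.

To define $\rho^K(G)$, reduce $G$ and form the right-hand side of (2) with $X_A=L(G,A)$. By Parikh's theorem [16], this is an ultimately periodic set, and a finite description of it can be computed. If the set is finite, let $\rho^K(G)$ be the least $n\ge1$ such that $2^n$ exceeds all its elements. Otherwise let $\rho^K(G)=0$.

If $G$ is as in (iii), the sets $L(G,A)$ are closed, so by Lemma 8 the computed set is $F_e$. An ultimately periodic set of powers of 2 is finite. Hence $e\in\mathrm{COF}$ and $\rho^K(G)=\mu(e)$. $\square$

**Corollary 10.** *There is a context-free language such that every CFG $G$ for it has a nonterminal $A$ for which $L(G,A)^{\triangleright\triangleleft}$ is not recursively enumerable.*

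*Proof.* Take $L^K_e$ with $W_e$ undecidable. Then $F_e$ is not r.e. Reduce $G$ and apply (2) with $X_A=L(G,A)^{\triangleright\triangleleft}$. If all these sets were r.e., so would be $F_e$. $\square$

## 6 The Weak Finite Context Property

The weak FCP needs a different construction. A nonterminal no longer has to derive its whole closure, and a grammar can change that closure by letting the nonterminal derive extra strings. We arrange that extra strings are necessary, and that every successful choice of them reveals $\mu(e)$.

To limit the choice, we borrow a device from [11, Lemmas 7 and 13]. The nonterminal is made subject to two tests, which a string $c^sd^tf^u$ passes together only if $s=t=u$.

The statement "$\mu(e)$ is defined and equals $n$" is $\Pi^0_2$. Write it as $\forall s\exists t\,R(e,n,s,t)$ with $R$ decidable, and apply Lemma 5 to the r.e. set
$$\{\,(e,n,m)\mid\forall s\le m\ \exists t\,R(e,n,s,t)\,\}.$$
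In this section, $\Gamma$ and "certificate" refer to this set. Thus:

$(*)$ If $n=\mu(e)$, then $(e,n,m)$ has a certificate for every $m$. Otherwise, including when $\mu(e)$ is undefined, it has one for only finitely many $m$.

Let
$$Z_1=\Gamma^+\cup\{c^sd^sf^t\mid s,t\ge0\},\qquad Z_2=\Gamma^+\cup\{c^sd^tf^t\mid s,t\ge0\}.$$
Let $B$ be the union of the following five languages, in which $l,n\ge1$ and all other exponents are nonnegative:
$$\begin{aligned}
B_1&=\{\,h^m\#a^ig^lz\,b^j\mid m\le i,\ z\in Z_1\,\},\\
B_2&=\{\,h^m\#a^ig^lz\,b^j\mid m>i,\ z\in Z_2\,\},\\
B_3&=\{\,g^n\%a^ig^lz\,b^j\mid l\ge n,\ z\in Z_2\,\},\\
B_4&=\{\,c^mg^n\%a^ig^lc^sd^tf^ub^j\mid m\ge1,\text{ and }(s=0\wedge l\ge n)\text{ or }(s\ge1\wedge(l,s)\ne(n,m))\,\},\\
B_5&=\{\,c^mg^n\%a^ig^lz\,b^j\mid m\ge1,\ z\in\Gamma^+\text{ is not a certificate for }(e,n,m)\,\}.
\end{aligned}$$
In $B_1,B_2,B_3$, the comparisons involve disjoint parts of the string. The language $B_4$ is a union of three languages with one comparison each, and $B_5$ is covered by the remark after Lemma 5. So a CFG for $B$ can be computed from $e$.

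Take CFGs of rank at most 2, with disjoint sets of nonterminals, for
$$B,\qquad h^*\#,\qquad c^*g^+\%a^*,\qquad b^*,\qquad\Gamma^* .$$
List all their nonterminals as $A_1,A_2,\dots$, where $A_1,\dots,A_5$ are the respective start symbols. Let $G^C_e$ consist of these grammars and the productions
$$S\to A_1\mid A_2D\mid A_3@A_4\mid\lambda_iA_i,\qquad D\to @\mid aDb,$$
where $S$ is the only initial nonterminal and the labels $\lambda_i$ are as before. Let $L^C_e=L(G^C_e)$. Again the terminal alphabet does not depend on $e$.

The strings of $L^C_e$ containing $@$ are those of the forms $h^m\#a^i@b^i$ and $c^mg^n\%a^i@b^j$, with $m\ge0$ and $n\ge1$. So a context that accepts some string in $a^*@b^*$ is of one of two kinds:

- a *$\#$-context* $(h^m\#a^i,b^j)$;
- an *$(n,m)$-context* $(c^mg^n\%a^i,b^j)$, which accepts all of $a^*@b^*$.

An *item* of *level* $l\ge1$ is a string $g^lz$ with $z\in Z_1\cap Z_2$. The items of level $l$ are thus the strings in $g^l\Gamma^*$ and the strings
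$$o_{l,s}=g^lc^sd^sf^s\qquad(s\ge1).$$
Let $y$ be an item of level $l$, and let $x\in a^*yb^*$. The definition of $B$ gives the following.

(a) Every $\#$-context accepts $x$.

(b) An $(n,0)$-context accepts $x$ if and only if $l\ge n$.

(c) An $(n,m)$-context with $m\ge1$ rejects $x$ in exactly three cases: $y=g^l$ with $l<n$; $y=o_{n,m}$; or $y=g^lz$ with $z$ a certificate for $(e,n,m)$.

**Lemma 11.** *The grammar $G^C_e$ has the very weak 2-FCP. If $n=\mu(e)$, then adding the production $D\to g^nA_5$ gives a CFG for $L^C_e$ with the weak 2-FCP.*

*Proof.* We have $L(G^C_e,S)=\{(\varepsilon,\varepsilon)\}^\triangleleft$ and $L(G^C_e,A_i)=\{(\lambda_i,\varepsilon)\}^\triangleleft$. For $n\ge1$,
$$\begin{aligned}
\{(\#,\varepsilon)\}^\triangleleft&=\{a^i@b^i\mid i\ge0\}\cup a^*g^+Z_1b^*,\\
\{(g^n\%,\varepsilon)\}^\triangleleft&=a^*@b^*\cup a^*g^ng^*Z_2b^* .
\end{aligned}$$
The intersection of these two sets is
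$$X_n=\{a^i@b^i\mid i\ge0\}\cup a^*\{\,y\mid y\text{ is an item of level}\ge n\,\}\,b^* .$$
We have $X_n\supseteq\{@\}\cup aX_nb$, and $h^*\#X_n\subseteq L^C_e$ by (a). So assigning $X_n$ to $D$, and its own language to every other nonterminal, gives an SPP. This proves the first claim.

Now let $n=\mu(e)$, and let $G'$ be the extended grammar. Then
$$L(G',D)=\{\,a^iyb^i\mid i\ge0,\ y\in\{@\}\cup g^n\Gamma^*\,\}\subseteq X_n .$$
So $L(G')=L^C_e$, and the nonterminals other than $D$ keep their languages. Since $X_n$ is closed, it remains to show that every context accepting $L(G',D)$ accepts $X_n$.

Such a context accepts $@$. If it is a $\#$-context, it has the form $(h^m\#a^i,b^i)$ and accepts $X_n$ by (a). Otherwise it is an $(n',m)$-context. It accepts $g^n$, so $n'\le n$ by (b) or (c). If $m=0$, it accepts $X_n$ by (b).

Suppose $m\ge1$. The context accepts $g^n\Gamma^*$, so $(e,n',m)$ has no certificate. By $(*)$, $n'\ne n$, and hence $n'<n$. By (c), the items it rejects all have level at most $n'$. So it accepts $X_n$. $\square$

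**Lemma 12.** *There is a total computable function $\rho^C$ on CFGs such that, whenever $G$ is a CFG for $L^C_e$ with the weak FCP, $\mu(e)$ is defined and equals $\rho^C(G)$.*

*Proof.* Let $G$ be a CFG with Ogden constant $p$. Consider tuples $(D,i,j,q)$, where $D$ is a nonterminal of $G$, $i,j\le p$, and $1\le q\le p$. Call such a tuple *central* if
$$(h^m\#a^i,b^j)\in C(G,D)\text{ for infinitely many }m,\qquad D\Rightarrow^*a^qDb^q,\qquad D\Rightarrow^*a^{p-i}@b^{p-j}.$$
These conditions are decidable, because the sentential forms derived from a nonterminal form an effectively given context-free language. Take the first central tuple, and let $\rho^C(G)$ be the least positive value of $|x|_g$ for $x\in L(G,D)$. If there is no central tuple or no such value, let $\rho^C(G)=0$. This function is computable.

Now suppose $L(G)=L^C_e$. For each $m$, apply Lemma 6 to $h^m\#a^p@b^p$. No string of $L^C_e$ contains $@$ and two occurrences of $\#$, so the string $v$ in that lemma is $a^q$. Only finitely many tuples $(D,i,j,q)$ can result, and so one of them is central. Let $(D,i,j,q)$ be the first central tuple.

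We claim that every $x\in L(G,D)$ lies in $a^*@b^*$ or in $a^*yb^*$ for some item $y$. Choose $m>i+|x|$ with $(h^m\#a^i,b^j)\in C(G,D)$. Then both
$$h^m\#a^i\,x\,b^j\qquad\text{and}\qquad h^m\#a^{i+mq}\,x\,b^{j+mq}$$
belong to $L^C_e$. If $x$ contains $@$, then $x\in a^*@b^*$. Otherwise the first string belongs to $B_2$ and the second to $B_1$. Hence $x\in a^*g^lzb^*$ with $l\ge1$ and $z\in Z_1\cap Z_2$, as claimed.

Let $Y$ be the set of items that arise in this way. It is context-free, being obtained from $L(G,D)$ by erasing $a$ and $b$ and discarding the string $@$. Erasing $g$ from $Y\cap g^+c^+d^+f^+$ gives a context-free subset of $\{c^sd^sf^s\mid s\ge1\}$, which is finite by the pumping lemma. So there is an $s_0$ such that
$$o_{l,s}\notin Y\quad\text{for all }l\ge1\text{ and }s\ge s_0 .\tag{3}$$

Suppose that $G$ has the weak FCP, so that $L(G,D)^{\triangleright\triangleleft}=C^\triangleleft$ for a finite set $C$. Every context in $C$ accepts $a^{p-i}@b^{p-j}$, so it is a $\#$-context or an $(n',m')$-context. Choose $\kappa\ge1$ larger than all the numbers $n'$ and $m'$ that occur.

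First, $Y$ is nonempty. Indeed, $o_{\kappa,\kappa}\in C^\triangleleft$ by (a)–(c). If $Y$ were empty, the context $(g^{\kappa+1}\%,\varepsilon)$ would accept $L(G,D)$ and reject $o_{\kappa,\kappa}$, contrary to $C^\triangleleft=L(G,D)^{\triangleright\triangleleft}$.

Therefore $n=\rho^C(G)$ is the least level of an item in $Y$. Assume that $\mu(e)$ is undefined or differs from $n$. By $(*)$, there is an $m\ge\max(\kappa,s_0)$ such that $(e,n,m)$ has no certificate. Consider the context $(c^mg^n\%,\varepsilon)$. None of the three cases in (c) applies to an item of $Y$: the first is excluded by the minimality of $n$, the second by (3), and the third by the choice of $m$. So this context accepts $L(G,D)$. It rejects $o_{n,m}$, and hence
$$o_{n,m}\notin L(G,D)^{\triangleright\triangleleft}.$$

On the other hand, every context in $C$ accepts $o_{n,m}$. For a $\#$-context, this is (a). An $(n',0)$-context in $C$ accepts a string of $a^*yb^*$ for an item $y$ of level $n$, so $n'\le n$ and (b) applies. An $(n',m')$-context in $C$ with $m'\ge1$ has $m'<m$, so (c) applies. Thus $o_{n,m}\in C^\triangleleft$, a contradiction. $\square$

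Lemmas 11 and 12 give the counterpart of Theorem 9.

**Theorem 13.** *For every $e$:*

(i) *$G^C_e$ has rank at most 2 and the very weak 2-FCP;*

(ii) *if $e\in\mathrm{COF}$, then $L^C_e$ has a CFG of rank at most 2 with the weak 2-FCP;*

(iii) *if $G$ is any CFG for $L^C_e$ with the weak FCP, then $e\in\mathrm{COF}$ and $\rho^C(G)=\mu(e)$.*

## 7 The Attainable vs. Unattainable Properties

In Theorems 14–16, $\mathcal P$ is either the weak FCP or the strong FKP. A *basic* grammar is one of rank at most 2 with, respectively, the weak 2-FCP or the strong 1-FKP. We write $G_e$, $L_e$, and $\rho$ for the objects of Theorem 13 or Theorem 9, and work over their fixed alphabet.

Given $e$, we can simulate any learner on $L_e$: present the language in length-lexicographic order, and answer queries by parsing with $G_e$. Let $G_{e,i}$ be the $i$th output in this simulation.

**Theorem 14.** *The set $\operatorname{Ind}(\mathcal P)$ is $\Sigma^0_3$-complete, and no learner is sharp for $\mathcal P$. The same holds for the weak $k$-FCP with any fixed $k\ge2$, and for the strong $k$-FKP with any fixed $k\ge1$.*

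*Proof.* For each of these properties, parts (ii) and (iii) of Theorems 9 and 13 show that $L_e$ has a grammar with the property if and only if $e\in\mathrm{COF}$. With Proposition 2(ii), this gives completeness. If there were a sharp learner, we would have
$$e\in\mathrm{COF}\iff\exists i\,\bigl(L(G_{e,i})=L_e\ \wedge\ \forall j\ge i\ \,G_{e,j}=G_{e,i}\bigr),$$
and $\mathrm{COF}$ would be $\Sigma^0_2$. $\square$

By Propositions 1 and 2, this gives a common explanation of the three strict inclusions between language classes found in [11]. In each case, one class has a $\Sigma^0_2$ index set and the other a $\Sigma^0_3$-complete one.

A proper learner may behave arbitrarily on targets outside the class, so Theorem 14 does not yet exclude one. The next theorem does, even if convergence to a single grammar is not required. It also determines how much noncomputable help is needed. The condition on the oracle is the one that Adleman and Blum [1] found for identifying all recursive functions.

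**Theorem 15.** *For a set $O\subseteq\mathbb N$, the following are equivalent.*

(i) *Some learner with oracle $O$ is proper for $\mathcal P$.*

(ii) *There is a learner with oracle $O$ such that, on every enumeration of a language with a basic grammar, all but finitely many outputs are CFGs for that language with $\mathcal P$.*

(iii) *$\emptyset''$ is computable from $O'$.*

*In particular, no computable learner is proper for $\mathcal P$, or even behaves as in* (ii).

*Proof.* Clearly (i) implies (ii).

Assume (ii). Given an index $j$, call a number $s\ge1$ *active* if $s=1$ or a new element enters $W_j$ at step $s$ of its enumeration. We can compute an index $\varphi(j)$ such that
$$W_{\varphi(j)}=\{\,s\in\mathbb N\mid s\text{ is not active, or some }s'>s\text{ is active}\,\}.$$
If $W_j$ is infinite, this set is $\mathbb N$, and $\mu(\varphi(j))=1$. If $W_j$ is finite, it omits exactly the last active number, and $\mu(\varphi(j))\ge2$. In both cases $\varphi(j)\in\mathrm{COF}$, so $L_{\varphi(j)}$ has a basic grammar. By part (iii) of Theorem 9 or 13,
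$$\lim_{i\to\infty}\rho(G_{\varphi(j),i})=\mu(\varphi(j))\qquad\text{for every }j .$$
By the limit lemma, $\mathrm{INF}$ is computable from $O'$. This is (iii).

Assume (iii). By Proposition 2(ii), $G$ has $\mathcal P$ if and only if $\exists z\,R(G,z)$, for some $\Pi^0_2$ relation $R$. By the limit lemma, $R$ is the limit of an $O$-computable sequence of relations $R_i$. List all pairs $(G,z)$. At stage $i$, look among the first $i$ pairs for the first one such that $R_i(G,z)$ holds and $L(G)$ agrees with $L_*$ on strings of length at most $i$. Output its grammar, or a fixed grammar if there is no such pair. If $L_*$ has a CFG with $\mathcal P$, the chosen pair is eventually the first one with $R(G,z)$ and $L(G)=L_*$. This is (i). $\square$

The simulation could equally well hand the learner the grammar $G_e$. So the obstacle persists when the target language is already known.

Indeed, the languages used here are easy to learn. The dual learner of [11] with $r=k=2$ converges to a correct grammar on every language that has a CFG of rank at most 2 with the very weak 2-FCP [11, Theorem 5], and so on every $L^C_e$. The proof of Theorem 15 shows that, for some $e\in\mathrm{COF}$, the grammar it reaches in our simulation lacks the weak FCP, although the target has a grammar with the weak 2-FCP. No computable post-processing of its hypotheses can repair this for all such targets.

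Our last consequence follows Hartmanis's method of deriving succinctness results from undecidability [8]. For comparison, the size trade-off between nondeterministic and deterministic pushdown automata does have a bound computable from $\emptyset''$ (see [2]). Let $|G|$ be the length of a binary encoding of $G$.

**Theorem 16.** *Let $\beta$ be any total function computable from $\emptyset''$. For some $e$, the language $L_e$ has a basic grammar, but every CFG for it with $\mathcal P$ has size greater than $\beta(|G_e|)$.*

*Proof.* Suppose not. Let $n(e)$ be the maximum of $\rho(G)$ over the finitely many $G$ with $|G|\le\beta(|G_e|)$, or 0 if there are none. Then $n(e)$ is computable from $\emptyset''$, and $\mu(e)\le n(e)$ for all $e\in\mathrm{COF}$. So $e\in\mathrm{COF}$ if and only if $W_e$ contains all numbers $\ge n(e)$. Once $n(e)$ is known, this is a $\Pi^0_2$ question. Hence $\mathrm{COF}$ is computable from $\emptyset''$, a contradiction. $\square$

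Propositions 1 and 2 and Theorems 14 and 15 together give the classification.

**Theorem 17.** *For each of the six finite context and kernel properties, the following are equivalent.*

(i) *Over every alphabet, it has a proper learner.*

(ii) *Over every alphabet, it has a sharp learner.*

(iii) *It is neither the weak FCP nor the strong FKP.*

## 8 Conclusion

Whenever the target allows it, a learner can find a grammar in which finitely many contexts determine the language of each nonterminal, or one in which finitely many strings determine its closure. With the roles exchanged, so that contexts determine closures or strings determine languages, no learner can do so. The dividing line is thus different from the one between local and global properties drawn in [11], since the strong FCP is global and can be guaranteed with polynomial update time. Our construction for the weak FCP uses two contexts, and we leave open whether the weak 1-FCP has a proper learner.
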